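# Width and the Complexity of Linear Optimization over Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which permutation groups admit efficient linear optimization. To each permutation group $G$ we assign a width $w(G)$, a branch-width defined on its orbits. Linear optimization is fixed-parameter tractable in $w(G)$, and we prove two converses.

The first concerns the $\ell$-th direct power of an arbitrary nontrivial $G$, acting on $\ell$-tuples of points from a common orbit. Its permutation polytope has a linear formulation of size $2^{O(\ell\, w(G))}$, and for all sufficiently large $\ell$ every semidefinite formulation has size $2^{\Omega(\ell\, w(G)^{1/26})}$.

The second is a dichotomy for groups whose orbit constituents come from a fixed finite set. Optimization takes polynomial time if, in every member of the set, the normal subgroups form a chain with non-abelian factors. Otherwise it is NP-hard.

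*Key words:* permutation groups, extended formulations, branch-width, dichotomy

## 1 Introduction

A permutation group given by generators may have exponentially many elements, yet its order, its pointwise stabilizers and membership in it can all be computed in polynomial time [22]. Optimizing over the group is harder. Buchheim and Jünger [4] introduced the problem of minimizing a linear function over its permutation matrices. They proved NP-hardness for groups of exponent two and described the associated polytope by linear constraints. Their experiments showed that the difficulty of an instance depends strongly on the group. Later work established hardness for the distance from a permutation to a group [3], even a cyclic one [20]. On the positive side, Jaffke, de Oliveira Oliveira and Tiwary [12] obtained small formulations for a related polytope when the group embeds suitably in a graph of bounded degree and treewidth.

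This leaves the question of what makes a group easy. For constraint satisfaction, two kinds of theorem answer the corresponding question. Schaefer [21] fixes the constraint types and lets their arrangement vary. Grohe [10] and Marx [17] fix the arrangement and let the domain grow, and they find that treewidth governs the complexity. We prove a theorem of each kind for permutation groups. Both involve one parameter $w(G)$, which measures how much information the orbits of $G$ share.

Our main result is of the second kind. The domain is enlarged by passing to $G^{[\ell]}$, the $\ell$-th direct power of $G$ acting on $\ell$-tuples of points from a common orbit. We show that for **every** nontrivial permutation group, the smallest linear and semidefinite formulations for $G^{[\ell]}$ have size

$$2^{\,\ell\cdot w(G)^{\Theta(1)}}\qquad(\ell\to\infty),$$

with absolute constants (Theorem 9). No complexity assumption is used. The passage to powers cannot be omitted: the symmetric group has large width, but its polytope is the assignment polytope.

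Structural lower bounds of this kind usually start by finding a grid or by routing paths in a graph. A general permutation group has no underlying graph. For linear codes over a fixed finite field there is a grid theorem [8], but we know of no polynomial bound for it, and it does not cover other groups. We use convexity and random faces instead.

Our second result is of Schaefer's kind (Theorem 6). Call a transitive group a *tower* if its normal subgroups are totally ordered by inclusion and none of its chief factors is abelian. If the orbit constituents come from a fixed finite set of towers, linear optimization takes polynomial time. Allowing any single constituent that is not a tower makes it NP-hard.

Several ingredients are borrowed.

- The states of our dynamic program are the state groups of Forney and Trott [6]. Tree decompositions of linear codes were studied by Kashyap [13].
- Lemma 4 adapts an argument of Oum and Seymour [19].
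- The random faces imitate the random binning in Csiszár and Narayan's work on secret keys [5].
- Lemma 10 combines the low-degree approximation method of Lee, Raghavendra and Steurer [15] with pseudo-calibration [1], which Brown-Cohen and Raghavendra [2] applied to linear formulations.

The recent exponential semidefinite lower bounds [14,18] concern specific optimization problems and are not used here.

In Sect. 2, we define the width and give the algorithm. Sect. 3 contains the dichotomy for constituents, and Sect. 4 contains the theorem on powers.

## 2 The Basic Problem and the Width

Logarithms are to base two. Let $G$ be a permutation group on a set $X$ of $n$ points. We consider two problems from [4], the second being a special case of the first.

**Problem 1** *Given generators of $G$ and costs $c\colon X^2\to\mathbf Q$, find $g\in G$ minimizing $\sum_{x\in X}c(x,g(x))$.*

**Problem 2** *Given generators of $G$ and a permutation $\pi$ of $X$, find $g\in G$ agreeing with $\pi$ on as many points as possible.*

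The *permutation polytope* $P_G$ is the convex hull of the permutation matrices of $G$. Forbidding some pairs $(x,g(x))$ defines a face of $P_G$.

For a polytope $P$, let $\operatorname{xc}(P)$ be the least number of inequalities describing a polyhedron with affine image $P$. Let $\operatorname{sxc}(P)$ be the least $r$ such that $P$ is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices. Then $\operatorname{sxc}\le\operatorname{xc}$, and neither number increases on passing to a face or an affine image.

Let $X_1,\dots,X_k$ be the orbits of $G$, let $d$ be their maximum size, and put $E=\{1,\dots,k\}$. For $A\subseteq E$, let $N_A$ be the normal subgroup fixing all points of the orbits in $A$. The group $G_i\cong G/N_i$ induced on $X_i$ is a *constituent* of $G$. Put

$$h(A)=\log|G:N_A|,\qquad h_{\max}=\max_i\log|G_i|,$$

$$\lambda(A)=\log|G:N_AN_{E\setminus A}|=h(A)+h(E\setminus A)-h(E).$$

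A *decomposition* is a rooted binary tree of subsets of $E$. Its root is $E$, its leaves are the singletons, and every other node is partitioned by its two children. Its width is the maximum of $h_{\max}$ and the values $\lambda(A)$ at its nodes. The *width* $w(G)$ is the minimum width of a decomposition.

**Theorem 3** *Given a decomposition of width $w$, Problem 1 can be solved in time polynomial in the input size and $2^w$. Moreover, $\operatorname{xc}(P_G)\le 2k\cdot 8^{w(G)}$.*

**PROOF.** The *state* of $g$ at a node $A$ is its coset modulo $N_AN_{E\setminus A}$. It is determined by the action of $g$ on the orbits in $A$, and also by its action on the other orbits. At a node $A$ with children $B,C$, a *transition* is the triple of states at $A,B,C$ of some element of $G$. There are at most $8^w$ transitions.

Label each leaf $i$ by an element of $G_i$ and each inner node by a transition. Call the labeling consistent if the states agree along all edges of the tree. Every $g\in G$ gives a consistent labeling.

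Conversely, take a consistent labeling. We show by induction that at each node $A$, some element of $G$ realizes the state at $A$ and all leaf labels below $A$. Let $g$ realize the transition at $A$, and let $g_B,g_C$ be the elements obtained for the children. Since $g$ and $g_B$ have the same state at $B$, there is $a_B\in N_{E\setminus B}$ such that $ga_B$ agrees with $g_B$ on the orbits in $B$. Choose $a_C$ likewise. Then $ga_Ba_C$ realizes the leaf labels. It agrees with $g$ outside $A$, so it has the right state.

Problem 1 is therefore solved by dynamic programming over consistent labelings. The labels can be enumerated from the generators, using membership tests to compare states.

For the formulation, use a probability distribution on the labels of each node, and require equal marginals on states along each edge. On a tree, such distributions are the marginals of a distribution on consistent labelings (compare [16]). The matrix entries are linear in the leaf distributions. The only inequalities are the at most $2k\cdot8^w$ nonnegativity constraints. □

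We next identify the obstruction to small width. For $A,B\subseteq E$, the number $|N_A||N_B|=|N_AN_B||N_{A\cup B}|$ divides $|N_{A\cap B}||N_{A\cup B}|$. Hence the monotone function $h$ is submodular, and $\lambda$ is symmetric and submodular.

Let $\nu(A)$ be the number of prime factors of $|G:N_AN_{E\setminus A}|$, counted with multiplicity. The same divisibility shows that $\nu$ is symmetric and submodular. All these primes are at most $d$, so

$$\nu(A)\le\lambda(A)\le\nu(A)\log d .$$

Call $T\subseteq E$ *linked* if

$$\lambda(A)\ge\min\{|A\cap T|,\ |T\setminus A|\}\qquad\text{for all }A\subseteq E .$$

**Lemma 4** *If $G$ is nontrivial and has no linked set of more than $s$ elements, then $w(G)\le(s+1)\,h_{\max}\log d$.*

**PROOF.** We split the nodes recursively, maintaining $\nu\le(s+1)h_{\max}$. If $\nu(A)\le s\,h_{\max}$, split off any single element. This preserves the bound because $\nu(\{i\})\le h_{\max}$.

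Otherwise put $B=E\setminus A$. The function $Y\mapsto\min\{\nu(Z):Y\subseteq Z\subseteq B\}$ is integral, monotone and submodular. The greedy algorithm [7] gives a nonnegative integer vector $\mu$ on $B$ with $\mu(B)=\nu(B)$ and $\mu(Z)\le\nu(Z)$ for all $Z\subseteq B$.

The entries of $\mu$ are at most $h_{\max}$, so its support $T$ has more than $s$ elements and is not linked. Thus some $Z\subseteq E$ satisfies

$$\nu(Z)<\min\{|Z\cap T|,|T\setminus Z|\}\le\min\{\mu(B\cap Z),\mu(B\setminus Z)\}.\tag{1}$$

Now $\nu(A\cup Z)=\nu(B\setminus Z)\ge\mu(B\setminus Z)>\nu(Z)$, so submodularity gives $\nu(A\cap Z)<\nu(A)$. By symmetry, $\nu(A\setminus Z)<\nu(A)$. In particular both sets are proper subsets of $A$, and we take them as its children. □

**Corollary 5** *Problem 1 can be solved in time $2^{O(w(G)^3)}$ times a polynomial in the input size.*

**PROOF.** We may assume that $G$ is nontrivial. If $T$ is linked and $|T|\ge2$, every decomposition has a node containing between one third and two thirds of $T$. Hence linked sets have size at most $3w(G)$.

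Run the procedure of Lemma 4 for $s=1,2,\dots$ until it succeeds. The vector $\mu$ is found by submodular minimization. So is the set $Z$ in (1), after trying all choices of $Z\cap T$, where $|T|\le(s+1)h_{\max}$. Since $\log d\le h_{\max}\le w(G)$, the resulting decomposition has width $O(w(G)^3)$. Apply Theorem 3. □

## 3 Restricting the Constituents

Non-abelian simple groups are towers in every transitive action, and so are iterated wreath products of such groups. Nontrivial solvable groups, nontrivial symmetric groups and $A_5\times A_5$ are not.

**Theorem 6** *Let $\mathcal H$ be a finite set of transitive permutation groups, and consider the groups $G$ whose constituents all belong to $\mathcal H$.*

*(a) If every member of $\mathcal H$ is a tower, then Problem 1 can be solved in polynomial time, and $\operatorname{xc}(P_G)=O(n)$.*

*(b) Otherwise Problems 1 and 2 are NP-hard, and there are infinitely many such groups with $\operatorname{sxc}(P_G)\ge2^{n^{\Omega(1)}}$.*

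The two parts rest on one lemma each.

**Lemma 7** *If all constituents of $G$ are towers, then $w(G)=h_{\max}$, and a decomposition of this width can be found in polynomial time.*

**PROOF.** The factors of the series $G\ge N_{\{1\}}\ge N_{\{1,2\}}\ge\cdots$ are isomorphic to normal subgroups of constituents. So $G$ has no abelian composition factor.

It follows that the lattice of normal subgroups of $G$ is distributive. Otherwise, being modular, it would contain three subgroups with all pairwise intersections equal to some $L$ and all pairwise products equal to some $K\ne L$. Modulo $L$, each of the three would commute with the other two, making $K/L$ abelian. By distributivity,

$$N_AN_{E\setminus A}=\bigcap_{i\in A,\ j\notin A}N_iN_j\qquad(\emptyset\ne A\ne E).\tag{2}$$

Put $\sigma(i,j)=|G:N_iN_j|$. The normal subgroups containing $N_j$ form a chain. Hence $\sigma(i,j)\le\sigma(j,l)$ implies $N_l\le N_iN_j$, and therefore $\sigma(i,l)\ge\sigma(i,j)$. So

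$$\sigma(i,l)\ge\min\{\sigma(i,j),\sigma(j,l)\}.\tag{3}$$

Call $A$ a *cluster* if $\sigma(i,j)\le\sigma(i,i')$ for all $i,i'\in A$ and $j\notin A$. The set $E$ is a cluster. Let $A$ be a cluster with at least two elements, and let $m$ be the least value of $\sigma$ on pairs of distinct elements of $A$. By (3), the relation "$i=i'$ or $\sigma(i,i')>m$" is an equivalence on $A$ with at least two classes. Every union of classes is again a cluster. We can thus compute a decomposition all of whose nodes are clusters.

Let $A\neq E$ be such a node and fix $i_0\in A$. For $i\in A$ and $j\notin A$, the inequality $\sigma(i,j)\le\sigma(i,i_0)$ gives $N_{i_0}\le N_iN_j$. By (2), $\lambda(A)\le\log|G_{i_0}|\le h_{\max}$. □

**Lemma 8** *Let $H$ be a fixed transitive group that is not a tower. For every graph $\Gamma$, one can construct in polynomial time a group $G$, all of whose constituents are $H$, such that the stable set polytope of $\Gamma$ is an affine image of a face of $P_G$.*

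**PROOF.** Let $H$ act on $\Omega$, and write $\|a\|$ for the number of points moved by $a$.

We use the following observation, related to the description of the edges of $P_G$ in [11]. Let $L<K$ be normal in $H$, and let $g\in K\setminus L$ minimize $\|g\|$. Then $1$ and $g$ are the only $a\in K$ with $a(\omega)\in\{\omega,g(\omega)\}$ for all $\omega$. Indeed, the supports of $a$ and $g^{-1}a$ partition the support of $g$. One of these two elements lies outside $L$, so the other is the identity.

In each case below we define an index set $I$ and a subgroup $S\le H^I$ normalized by the diagonal copy of $H$. We let

$$G=\{(b,(ba_i)_{i\in I}):b\in H,\ a\in S\}$$

act on $|I|+1$ copies of $\Omega$. All its constituents are $H$, and generators are immediate from the definitions. Requiring the first copy to be fixed pointwise gives a face whose vertices are the elements of $S$.

*Case 1: $H$ has an abelian chief factor $K/L$.* Let $p$ be its exponent, a prime. Let $I$ consist of the vertices and edges of $\Gamma$, and put

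$$S=\{a\in K^I: a_{uv}\in a_ua_vL\text{ for every edge }uv\}.$$

By the observation, forbidding pairs restricts every $a_i$ to $\{1,g\}$. Write $a_i=g^{x_i}$, so that $x_i\in\{0,1\}$ is a matrix entry. The defining conditions of $S$ become $x_{uv}\equiv x_u+x_v\pmod p$.

On this face, the inequalities $x_{uv}\le x_u+x_v$ are valid. They can all be tight exactly when $(x_u)$ is the incidence vector of a stable set.

*Case 2: $H$ has incomparable normal subgroups $K,K'$.* Put $L=K\cap K'$. Choose $g\in K\setminus L$ and $g'\in K'\setminus L$ minimizing $\alpha=\|g\|$ and $\beta=\|g'\|$. As $H$ is transitive, we may conjugate $g'$ so that the two supports meet. Let $\gamma$ and $\gamma'$ be the least values of $\|\cdot\|$ on the cosets $gg'L$ and $g^{-1}g'L$. Both are less than $\alpha+\beta$.

Let $D$ consist of the pairs $(u,u)$ for all vertices $u$, and one ordered pair $(u,v)$ for each edge. The group $S$ consists of all tuples with components

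$$a_u\in K,\quad a'_u\in K'\quad(u\text{ a vertex}),\qquad a_{uv}\in a_ua'_vL\quad((u,v)\in D).$$

This is a group because $K/L$ and $K'/L$ commute. By forbidding pairs, restrict to $a_u=g^{x_u}$ and $a'_u=(g')^{y_u}$ with $x_u,y_u\in\{0,1\}$. On this face consider the linear inequalities

$$\|a_{uu}\|\ge(\gamma-\beta)x_u+\beta y_u,\qquad \|g^{-1}a_{uv}\|\ge\alpha(1-x_u)+(\gamma'-\alpha)y_v\quad(u\ne v).$$

For $(x_u,y_u)=(0,0),(0,1),(1,1),(1,0)$, the least value of $\|a_{uu}\|$ is $0,\beta,\gamma,\alpha$, respectively. So the first inequality is valid, and it can be tight exactly when $x_u\le y_u$. In the same way, the second is valid and can be tight exactly when $x_u+y_v\le1$.

The components indexed by $D$ vary independently in their cosets. Hence the face on which all these inequalities are tight projects under $(x_u)$ onto the stable set polytope. □

**PROOF of Theorem 6.** Part (a) follows from Lemma 7 and Theorem 3, since $h_{\max}$ is bounded.

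For (b), there are graphs on $m$ vertices whose stable set polytopes have $\operatorname{sxc}\ge2^{m^{\Omega(1)}}$ [15]. Lemma 8 transfers this bound to $P_G$.

The face in Lemma 8 is cut out in two steps, each by an integer objective function of polynomial size. Weighting these steps lexicographically reduces the maximum stable set problem to Problem 1 with polynomially bounded integer costs.

To pass to Problem 2, write the objective as a profit to be maximized, with one $d\times d$ matrix per orbit. Multiply each entry by $d$, subtract the original sums of its row and its column, and add a large constant. The optimal solutions do not change, and each matrix is now positive and integral with equal line sums. By König's theorem it is a sum of polynomially many permutation matrices. Replace the orbit by one copy for each summand, with $G$ acting in the same way on all copies, and let the summands define $\pi$. □

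## 4 The Polytopes of Powers

Let $G^{[\ell]}$ be the group $G^\ell$ acting componentwise on $X_1^\ell\cup\dots\cup X_k^\ell$. It has $k$ orbits, and its functions $h$ and $\lambda$ are $\ell$ times those of $G$.

**Theorem 9** *There is an absolute constant $c>0$ such that every nontrivial permutation group $G$ satisfies*

$$c\,w(G)^{1/26}\ \le\ \liminf_{\ell\to\infty}\frac{\log\operatorname{sxc}(P_{G^{[\ell]}})}{\ell}\ \le\ \limsup_{\ell\to\infty}\frac{\log\operatorname{xc}(P_{G^{[\ell]}})}{\ell}\ \le\ 3\,w(G).$$

*For groups with orbits of size at most $d$, the left side can be replaced by $c_d\,w(G)^{1/4}$, where $c_d>0$ depends only on $d$.*

The upper bound is Theorem 3. For the lower bound, we first show that a small set family in which no small set is popular has no small formulation. We then use a linked set to find such a family in a face.

### 4.1 Spread families

We identify sets with their incidence vectors.

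**Lemma 10** *For integers $t\ge1$ and $s\ge2t+1$ there is $\kappa_0$ with the following property. Let $\mathcal F$ be a finite family of $s$-element sets, let $0<p<1$, and let $\kappa\ge\max\{\kappa_0,p^{-8t}\}$. Suppose that $|\mathcal F|\,p^s\le1/2$, and that some random member $x$ of $\mathcal F$ satisfies*

$$\Pr[S\subseteq x]\le\kappa^{-|S|}\qquad\text{whenever }|S|\le2t+1.\tag{4}$$

*Then $\operatorname{sxc}(\operatorname{conv}\mathcal F)\ge\kappa^{t/4}$.*

**PROOF.** Suppose not. Implied constants depend only on $s$ and $t$, and $\kappa$ is large.

Let $W$ contain each ground element independently with probability $p$. Call $W$ *valid* if it contains no member of $\mathcal F$. This has probability at least $1/2$. For valid $W$, the affine function $f_W(y)=|y\setminus W|-1$ takes values in $[0,s]$ on $\mathcal F$.

By the factorization theorem for semidefinite lifts [9], there are positive semidefinite matrices $A_W,B_y$ of order $r\le\kappa^{t/4}+1$ with

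$$f_W(y)=\operatorname{tr}(A_WB_y)\qquad(W\text{ valid},\ y\in\mathcal F).$$

The additional row and column account for constant functions.

*Normalization.* After restricting to a subspace, we may assume that $\sum_yB_y$ is invertible. Choose a probability vector $\pi$ on $\mathcal F$ maximizing the determinant of $M=\mathbf E_xB_x+\sum_y\pi_yB_y$. Differentiating towards any $y\in\mathcal F$ gives

$$\operatorname{tr}(M^{-1}B_y)\le\operatorname{tr}\Big(M^{-1}\sum_z\pi_zB_z\Big)\le r .$$

Replace $B_y$ by $M^{-1/2}B_yM^{-1/2}$ and $A_W$ by $M^{1/2}A_WM^{1/2}$. Then

$$\mathbf E_xB_x\preceq I,\qquad B_y\preceq rI,\qquad\operatorname{tr}A_W\le2s.\tag{5}$$

*A signed density.* Put $\xi_e=\mathbf 1[e\in W]/p-1$ and $\xi_S=\prod_{e\in S}\xi_e$. The $\xi_S$ form an orthogonal basis for the functions of $W$. Define

$$\sigma_i(x)=\sum_{S\subseteq x,\,|S|=i}\xi_S,\qquad D(x,W)=\sum_{i=0}^{2t}\sigma_i(x),\qquad\Phi(W)=\mathbf E_x\,D(x,W)B_x .$$

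We have $|D|\le(2s/p)^{2t}\le U$, where $U=(2s)^{2t}\kappa^{1/4}$. By (5), the eigenvalues of $\Phi(W)$ lie in $[-U,U]$.

If $e\in x\setminus W$, then $\xi_e=-1$, and the sum defining $D$ telescopes to $\sigma_{2t}(x\setminus\{e\})$. Since $\mathbf 1[e\notin W]=1-p-p\xi_e$, summing over $e\in x$ yields

$$|x\setminus W|\,D(x,W)=(1-p)(s-2t)\,\sigma_{2t}(x)-p(2t+1)\,\sigma_{2t+1}(x).$$

With $Y_i=\mathbf E_x\sigma_i(x)$, it follows that

$$\mathbf E_x\,Df_W=-1-\sum_{i=1}^{2t}Y_i+(1-p)(s-2t)Y_{2t}-p(2t+1)Y_{2t+1}.$$

For $1\le i\le2t+1$, orthogonality and (4) give

$$\mathbf E_WY_i^2\le p^{-i}\sum_{|S|=i}\Pr[S\subseteq x]^2\le\binom si(\kappa p)^{-i}=O(\kappa^{-7/8}).$$

So with probability at least $1/4$, the set $W$ is valid and $\operatorname{tr}(A_W\Phi(W))=\mathbf E_x\,Df_W\le-1/2$. By (5), the matrix $\Phi(W)$ then has an eigenvalue at most $-\gamma$, where $\gamma=1/(4s)$.

*A polynomial detects this eigenvalue.* Put $\Psi=(I-\Phi/U)^m$. Summing over the eigenvalues gives

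$$\mathbf E_W\operatorname{tr}\big((\Phi+\tfrac\gamma2I)\Psi^2\big)\le2Ur\Big(1+\frac\gamma{2U}\Big)^{2m}-\frac\gamma8\Big(1+\frac\gamma U\Big)^{2m}.$$

The right side is negative for some $m=O(U\log\kappa)$. Writing $\|\Psi\|^2=\mathbf E_W\operatorname{tr}\Psi^2$, we obtain

$$\mathbf E_W\operatorname{tr}(\Phi\Psi^2)<-\tfrac\gamma2\|\Psi\|^2.\tag{6}$$

The matrix $\Psi$ is a polynomial in the $\xi_e$ of degree at most $\Delta=2tm=O(\kappa^{1/4}\log\kappa)$.

*The contradiction.* Let $\Psi_x$ be the part of the expansion of $\Psi$ formed by the terms $\xi_S$ with $|S\cap x|\le t$. By (4), a set of size at most $\Delta$ meets $x$ in more than $t$ elements with probability at most $(\Delta/\kappa)^{t+1}$. Hence

$$\mathbf E_x\|\Psi-\Psi_x\|^2\le(\Delta/\kappa)^{t+1}\|\Psi\|^2,\qquad\|\Psi_x\|\le\|\Psi\|.\tag{7}$$

The function $\operatorname{tr}(\Psi_xB_x\Psi_x)$ is nonnegative and involves only terms $\xi_S$ with $|S\cap x|\le2t$. It is therefore orthogonal to the difference between $D(x,\cdot)$ and the nonnegative function $\prod_{e\in x}(1+\xi_e)$. Consequently,

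$$\mathbf E_W\,D(x,W)\operatorname{tr}(\Psi_xB_x\Psi_x)\ge0 .$$

Replacing $\Psi_x$ by $\Psi$ changes the trace by $\operatorname{tr}\big((\Psi-\Psi_x)B_x(\Psi+\Psi_x)\big)$. Average over $x$, and use (5), (7) and the Cauchy–Schwarz inequality. This gives

$$\mathbf E_W\operatorname{tr}(\Phi\Psi^2)\ge-2rU(\Delta/\kappa)^{(t+1)/2}\,\|\Psi\|^2 .$$

The coefficient has absolute value $O\big(\kappa^{-(t+1)/8}(\log\kappa)^{(t+1)/2}\big)$. For large $\kappa$ this contradicts (6). □

### 4.2 Rates

For a submodular function $f$ with $f(\emptyset)=0$, the base polytope is

$$B(f)=\{z\in\mathbf R^E: z(E)=f(E),\ z(A)\le f(A)\text{ for all }A\subseteq E\}.$$

Base polytopes satisfy $B(f+f')=B(f)+B(f')$ [7]. The next lemma takes the place of routing paths between the elements of a linked set.

**Lemma 11** *If $T$ is a nonempty linked set, there is $R\in B(h)$ such that for all $A\subseteq E$,*

$$h(A)-R(A)\ge\tfrac1{14}\sqrt{\min\{|A\cap T|,\ |T\setminus A|\}} .$$

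**PROOF.** The polytope $-B(h)$ is the base polytope of $A\mapsto h(E\setminus A)-h(E)$. Thus $B(\lambda)=B(h)-B(h)$.

Choose independent uniform signs $\tau_i$ for $i\in T$, and let $\bar\tau$ be their average. Put $z_i=(\tau_i-\bar\tau)/2$ on $T$ and $z_i=0$ elsewhere. Then $z(E)=0$ and $|z_i|\le1$, so $z\in B(\lambda)$ because $T$ is linked.

Write $z=R'-R''$ with $R',R''\in B(h)$. Their midpoint has value at most $h(A)-|z(A)|/2$ on every set $A$. Let $R$ be the expectation of this midpoint.

Since $|z(A)|=|z(E\setminus A)|$, it suffices to estimate $\mathbf E|z(A)|$ when $y=|A\cap T|\le|T|/2$. Averaging first over the signs outside $A$ gives

$$\mathbf E|z(A)|\ge\frac12\Big(1-\frac y{|T|}\Big)\,\mathbf E\Big|\sum_{i\in A\cap T}\tau_i\Big|\ge\frac14\sqrt{y/3}.$$

The last step is Hölder's inequality, as the sum has second moment $y$ and fourth moment at most $3y^2$. Finally, $8\sqrt3<14$. □

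### 4.3 Random faces

Regard $g\in G^\ell$ as a *word* of length $k$, whose *symbol* at position $i$ is its image in $G_i^\ell$. Symbols at different positions are considered distinct. Let $Q_\ell(G)$ be the convex hull of the incidence vectors of the words, each viewed as a set of $k$ symbols.

**Lemma 12** *Suppose that $G$ has a linked set $T$ of size $s\ge60$, and let $t=\lfloor\sqrt{s/60}\rfloor$. Then $\operatorname{sxc}(Q_\ell(G))\ge2^{\ell\sqrt t/100}$ for all sufficiently large $\ell$.*

**PROOF.** Take $R$ from Lemma 11, and put

$$\theta=\frac1{14\sqrt{3t}},\qquad\varepsilon=\frac\theta{10t},\qquad q_i=\begin{cases}2^{-\ell(R_i-\varepsilon)}&\text{if }i\in T,\\2^{-\ell R_i}&\text{otherwise.}\end{cases}$$

Since $R_i\ge h(E\setminus\{i\})-R(E\setminus\{i\})$, we have $R_i\ge0$ for all $i$ and $R_i\ge1/14$ on $T$. Hence $q_i\le1$. Set

$$M=|G|^\ell\prod_iq_i=2^{\varepsilon s\ell}.$$

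Choose a uniform word $v$ and retain its symbols. Retain every other symbol at position $i$ independently with probability $q_i$. Let $F$ be the set of words all of whose symbols are retained. It is the vertex set of a face of $Q_\ell(G)$.

Let $\Pr_0$ denote the distribution in which all symbols are retained independently with the probabilities $q_i$. In our experiment, a word $v$ and a set $Z$ of retained symbols occur together with probability $\Pr_0(Z)\,\mathbf 1[v\in F]/M$. So, given $Z$, the word $v$ is uniform in $F$. Moreover,

$$\Pr\big[\,|F|<M/4\,\big]\le1/4.\tag{8}$$

For $J\subseteq T$ with $|J|\le3t$, let $F_J(v)$ be the number of words in $F$ that agree with $v$ on $J$. Classify the words by the exact set $A$ of positions where they agree with $v$. This gives

$$\mathbf E\,F_J(v)\le\sum_{A\supseteq J}|N_A|^\ell\prod_{i\notin A}q_i=M\sum_{A\supseteq J}2^{-\ell\,(h(A)-R(A)+\varepsilon|A\cap T|)}.$$

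If $|A\cap T|\le s/2$, then $h(A)-R(A)\ge\sqrt{|J|}/14\ge\theta|J|$. Otherwise $\varepsilon|A\cap T|\ge3t\theta\ge\theta|J|$. Therefore $\mathbf E\,F_J(v)\le2^kM\,2^{-\ell\theta|J|}$.

Call $v\in F$ *light* if

$$F_J(v)\le2^{2k+1}M\,2^{-\ell\theta|J|}\qquad\text{for all }J\subseteq T\text{ with }|J|\le3t .$$

By Markov's inequality and a union bound, $v$ is light with probability at least $1/2$. By (8), we can fix $Z$ so that $|F|\ge M/4$ and at least a quarter of the words in $F$ are light. Taking $J=\emptyset$ shows that $|F|\le2^{2k+1}M$.

Let $\mathcal F$ consist of the restrictions to $T$ of the words in $F$. These are $s$-element sets, and $\operatorname{conv}\mathcal F$ is a projection of our face. Let $x$ be the restriction of a uniformly chosen light word. There are at least $M/16$ light words, so

$$\Pr[S\subseteq x]\le2^{2k+5}\,2^{-\ell\theta|S|}\qquad(|S|\le3t).$$

Thus (4) holds with $\kappa=2^{\theta\ell-2k-5}$. For $p=2^{-\varepsilon\ell-2k-2}$ we have $|\mathcal F|p^s\le1/2$. Since $8t\varepsilon<\theta$, also $\kappa\ge\max\{\kappa_0,p^{-8t}\}$ for large $\ell$. Lemma 10 gives $\operatorname{sxc}(Q_\ell(G))\ge\kappa^{t/4}$, and $t\theta/4>\sqrt t/100$. □

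### 4.4 The lower bound

A linear objective on $P_{G^{[\ell]}}$ sees only images of single points, whereas $Q_\ell(G)$ records whole elements of the constituents. We bridge this difference with bases. A *base* of a permutation group is a set of points fixed pointwise only by the identity.

**PROOF of Theorem 9.** Let $e$ be the lower limit in the statement, and let $b$ be the largest of the minimum base sizes of the constituents. Then $h_{\max}\le b\log d$. Dropping the last component maps $P_{G^{[\ell+1]}}$ affinely onto $P_{G^{[\ell]}}$, so $\operatorname{sxc}(P_{G^{[\ell]}})$ is nondecreasing in $\ell$. We bound $d$, $b$ and the size of linked sets in terms of $e$.

*Orbit size.* Recording the image of one point maps $P_{G^{[\ell]}}$ onto a simplex with $d^\ell$ vertices. A polytope with $\operatorname{sxc}=r$ has dimension at most $r^2$. Hence

$$e\ge\tfrac12\log d\ge\tfrac12 .\tag{9}$$

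*Base size.* Let $y_1,\dots,y_b$ be a minimum base of some constituent. By minimality, for each $j$ some element of $G$ moves $y_j$ and fixes the other base points. The product of any subset of these elements moves exactly the corresponding base points. So the map $G\to\{0,1\}^b$ recording which base points are moved is onto.

Let $C=\mathbf Z_2^b\times\mathbf Z_2^b$ act on $b^2$ copies of $\mathbf Z_2^2$, where $(u,v)$ translates copy $(i,j)$ by $(u_i,v_j)$. Applying the map above to every component sends $G^\ell\times G^\ell$ onto $C^\ell$. The resulting symbol at $(i,j)$ is determined by the image of the single point $(y_i,\dots,y_i,y_j,\dots,y_j)$. Hence $Q_\ell(C)$ is an affine image of $P_{G^{[2\ell]}}$.

For the group $C$, the value $\lambda(A)$ counts the variables $u_i,v_j$ that occur both in $A$ and outside $A$. If $(i,i)\in A$ and $(j,j)\notin A$, then $u_i$ or $v_j$ is such a variable, according to the side containing $(i,j)$. Matching diagonal positions on the two sides shows that the $b$ diagonal positions form a linked set. Lemma 12, together with (9) when $b<60$, gives

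$$b=O(e^4).\tag{10}$$

*Linked sets.* Divide the components of $G^{[b\ell]}$ into $\ell$ blocks of length $b$. Require each point $(x,\dots,x)$ to be mapped to a tuple that is constant on every block. This defines the face on which the group components within each block coincide. Its vertices correspond to the elements of $G^\ell$.

For each $i$, take a point of $X_i^{b\ell}$ that lists a base of $G_i$ in every block, with repetitions if necessary. Its image determines the symbol at $i$. So this face maps affinely onto $Q_\ell(G)$. By Lemma 12 and (9), the maximum size $s$ of a linked set of $G$ satisfies

$$s=O\big((be)^4\big).\tag{11}$$

Lemma 4 and (9)–(11) now give

$$w(G)\le(s+1)\,b\,(\log d)^2=O\big(b^5e^4(\log d)^2\big)=O(e^{26}).$$

If $d$ is bounded, then so is $b$, and the same estimate gives $w(G)=O_d(e^4)$. □

**Corollary 13** *Let $\mathcal C$ be a class of nontrivial permutation groups with orbits of bounded size, and let $n_\ell$ denote the degree of $G^{[\ell]}$. The following are equivalent.*

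*(a) The groups in $\mathcal C$ have bounded width.*

*(b) There is a constant $a$ such that $\operatorname{xc}(P_{G^{[\ell]}})\le n_\ell^{\,a}$ for every $G\in\mathcal C$ and all $\ell$ sufficiently large in terms of $G$.*

*(c) Statement (b) holds with $\operatorname{sxc}$ in place of $\operatorname{xc}$.*

**PROOF.** Combine Theorem 9 with $2^\ell\le n_\ell\le k\,d^\ell$. □

For example, a linear code of length $k$ over $\mathbf F_q$ acts by translation on $k$ copies of $\mathbf F_q$. Then $\lambda$ is $\log q$ times the connectivity function of its matroid. Optimization over $G^{[\ell]}$ is the decoding of the $\ell$-fold interleaved code with arbitrary costs on its symbols. Over a fixed field, a class of codes has formulations of bounded exponent for this problem exactly when its matroids have bounded branch-width.

## 5 Conclusion

In two general settings, width decides whether a permutation polytope has a small formulation. When the constituents come from a fixed finite set, either the width is bounded or linear optimization is NP-hard, and the normal subgroups of the constituents tell which. For high powers of an arbitrary group, no semidefinite formulation improves on dynamic programming by more than a polynomial in the exponent.

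Neither theorem classifies individual groups, and Theorem 9 bounds the size of formulations rather than the running time of all algorithms. We do not know whether a lower bound polynomial in $w(G)$ holds for $\log\operatorname{sxc}(P_{G^{[\ell]}})$ with a fixed $\ell$, perhaps $\ell=2$. We have also not tried to optimize the exponents $1/26$ and $1/4$.

## References

[1] B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 48(2):687–735, 2019.

[2] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911, 2019.

[3] C. Buchheim, P. J. Cameron, and T. Wu. On the subgroup distance problem. *Discrete Math.*, 309:962–968, 2009.

[4] C. Buchheim and M. Jünger. Linear optimization over permutation groups. *Discrete Optim.*, 2:308–319, 2005.

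[5] I. Csiszár and P. Narayan. Secrecy capacities for multiple terminals. *IEEE Trans. Inform. Theory*, 50(12):3047–3061, 2004.

[6] G. D. Forney and M. D. Trott. The dynamics of group codes: state spaces, trellis diagrams, and canonical encoders. *IEEE Trans. Inform. Theory*, 39(5):1491–1513, 1993.

[7] S. Fujishige. *Submodular Functions and Optimization.* Elsevier, second edition, 2005.

[8] J. Geelen, B. Gerards, and G. Whittle. Excluding a planar graph from GF($q$)-representable matroids. *J. Combin. Theory Ser. B*, 97:971–998, 2007.

[9] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2):248–264, 2013.

[10] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54(1), 2007.

[11] R. M. Guralnick and D. Perkinson. Permutation polytopes and indecomposable elements in permutation groups. *J. Combin. Theory Ser. A*, 113:1243–1256, 2006.

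[12] L. Jaffke, M. de Oliveira Oliveira, and H. R. Tiwary. Compressing permutation groups into grammars and polytopes. A graph embedding approach. arXiv:2001.05583, 2020.

[13] N. Kashyap. On minimal tree realizations of linear codes. *IEEE Trans. Inform. Theory*, 55(8):3501–3519, 2009.

[14] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. 47th ACM Symp. on Theory of Computing*, pages 567–576, 2015.

[16] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 38(1):127–138, 1990.

[17] D. Marx. Can you beat treewidth? *Theory Comput.*, 6:85–112, 2010.

[18] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, `github.com/openai/math`, 2026.

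[19] S. Oum and P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B*, 96:514–528, 2006.

[20] A. Rosowski. On the subgroup distance problem in cyclic permutation groups. arXiv:2504.06844, 2025.

[21] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. 10th ACM Symp. on Theory of Computing*, pages 216–226, 1978.

[22] Á. Seress. *Permutation Group Algorithms.* Cambridge University Press, 2003.
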